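# Online ranking with fairness of exposure under arbitrary traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for fairness of exposure maximize a concave function of utilities and exposures averaged over time. Their regret guarantees rely on regular traffic or on information about the future, and for a fixed evaluation period some such assumption is unavoidable. We show that the obstacle is the predictability of the evaluation period.

Suppose the objective is measured on a window of time drawn from a known distribution. Let $\Gamma$ be the probability of guessing the dyadic scale of the window from one random time step inside it. For every distribution on windows of at least 16 steps, we prove that the minimax regret over smooth concave objectives is $\Theta(\Gamma)$. Users and preferences are arbitrary, and the comparator is the best sequence of rankings in hindsight.

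This rate is attained, up to a logarithm, by adding the scores of several runs of online Frank–Wolfe. The method needs one sort per request and $O(\log^2T)$ running averages for $T$ requests. Its bound depends on curvature only logarithmically, so it extends to nonsmooth objectives. For equity of attention with $m$ items and $L\le m$ successive time scales, the minimax regret is $\Theta(\min\{1,(\log m)/L\})$.

**Keywords:** fairness, online ranking, non-stationarity, minimax regret

## 1 Introduction

A recommender system divides the attention of its users among the producers of its items. A standard way to make this division fair is to maximize a concave function of user utilities and item exposures, both averaged over many requests (Biega et al., 2018; Singh and Joachims, 2018; Do et al., 2021). Usunier, Do and Dohmatob (2022) showed that this can be done online with one sort per request. Their Frank–Wolfe algorithm, OFFR, approaches the optimum when users are drawn independently from a fixed distribution and preferences never change. They list stationarity among the limitations of their work.

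The assumption cannot simply be dropped. Suppose that the morning's users like two items equally, and that the afternoon's users all prefer the same one. A system that knew which one would show the other in the morning, and would end the day both fair and accurate. An online system has to guess, and it loses a constant however many requests the day contains. Existing guarantees therefore restrict the traffic, use samples of future traffic, or accept a constant loss.

This example needs the traffic to be synchronized with the period over which fairness is measured. There is rarely a single such period, since a producer may examine an hour, a week or a year. In this paper we determine which ways of choosing the period allow an online system to match a clairvoyant one. We call a distribution over windows of time an *audit*, and we attach to it a number $\Gamma\in(0,1]$, its *predictability*. We prove that the minimax regret for smooth objectives is of order $\Gamma$. A single window has $\Gamma=1$. An audit that treats $L$ dyadic period lengths equally has $\Gamma=1/L$, so its regret tends to zero with $L$ on every sequence of requests.

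The upper bounds rest on two observations:

1. On any sequence, one Frank–Wolfe run competes with every comparator that balances exposure within short blocks of time. Adding the scores of several runs makes these guarantees hold together, on average, for a single sequence of rankings.
2. A comparator can gain by balancing exposure over longer blocks, but by concavity its gains over all scales have a bounded sum. The part of this sum that an audit can detect is controlled by $\Gamma$.

The resulting algorithm, W-OFFR, applies to the three objectives of Usunier et al. and to the nonsmooth criterion of Biega et al. The analysis also gives a guarantee for a single Frank–Wolfe run: on any fixed sequence it is nearly optimal for all but a bounded number of dyadic period lengths.

Sec. 2 defines the objectives and audits. Sec. 3 gives the algorithm and the minimax theorem, and Sec. 4 treats the individual objectives. Earlier work is reviewed in Sec. 5 and limitations in Sec. 6. All proofs are in the appendices.

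## 2 Fairness of exposure over windows of time

**Notation.** We write $[T]=\{1,\dots,T\}$, $\mathbf 1_i$ for the $i$-th basis vector and $\mathbf 1$ for the all-ones vector. A *window* is a finite nonempty set of consecutive integers. Its *scale* is $\ell(I)=\lfloor\log_2|I|\rfloor$. The average of a sequence $(z_t)$ over a window $I$ is $z_I=|I|^{-1}\sum_{t\in I}z_t$.

### 2.1 Recommendation framework

There are $n$ users, $m$ items and $k<m$ slots, with weights $b_1\ge\dots\ge b_k\ge0$ and $b_1>0$. A ranking has an exposure vector $e\in\mathbb R^m$, where $e_j=b_r$ if item $j$ is in slot $r$ and $e_j=0$ if it is not shown. The set of these vectors is $\mathcal E$. Request $t\in[T]$ consists of a user $i_t$ and preferences $\mu_t\in[0,1]^m$. The utility of a ranking is $\langle\mu_t,e\rangle$.

A request and a ranking are summarized by an *outcome* vector in a compact convex set $K$. We write $Z_t\subset K$ for the finite set of outcomes available at time $t$. Given an objective $f:K\to\mathbb R$, the value of the outcomes $(z_t)$ on a window $I$ is $f(z_I)$.

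The theorems of Sec. 3 assume that $f$ is concave, and their upper bounds use nothing else about rankings. In the examples below the outcome is affine in $e$. A linear function is then maximized over $Z_t$ by a top-$k$ sort (Do et al., 2021).

### 2.2 Fairness objectives

The first three objectives are those of Usunier et al. (2022). Since there is no underlying distribution of users, activities are replaced by their empirical values on the window. The parameters $\beta$ and $\eta$ are positive.

**Two-sided fairness.** The outcome is $(\mathbf 1_{i_t},\langle\mu_t,e\rangle\mathbf 1_{i_t},e)$. With $(w,U,v)$ denoting its average,
$$f=\sum_{i=1}^n w_i\,\psi_{\alpha_1}\!\Big(\frac{U_i}{w_i}\Big)+\frac\beta m\sum_{j=1}^m\psi_{\alpha_2}(v_j).\tag{1}$$
Here $\alpha_1,\alpha_2<1$, $\psi_\alpha(x)=\operatorname{sign}(\alpha)(\eta+x)^\alpha$ for $\alpha\ne0$, and $\psi_0(x)=\log(\eta+x)$. Terms with $w_i=0$ are zero. Each user term is the perspective of a concave function, so $f$ is concave.

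**Quality-weighted exposure.** The outcome is $(\langle\mu_t,e\rangle,e,\mu_t)$. With average $(U,v,q)$ and $q_{\rm avg}=\frac1m\sum_jq_j$,
$$f=U-\beta\sqrt{\eta+\tfrac1m\textstyle\sum_j\big(q_{\rm avg}v_j-q_j\|b\|_1\big)^2}.\tag{2}$$

**Balanced exposure to user groups.** The outcome records the utility and, for each group $S$, the indicator of $i_t\in S$ and its product with $e$. Let $U,\theta_S,V_S$ be the averages. Put $v_{j|S}=\chi(\theta_S)V_{S,j}$, where $\chi$ is smooth on $\mathbb R$ and equals $1/\theta$ for $\theta\ge w_0>0$. Let $v_{j|\rm avg}$ be the mean of $v_{j|S}$ over groups. Then
$$f=U-\frac\beta m\sum_j\sqrt{\eta+\textstyle\sum_S\big(v_{j|S}-v_{j|\rm avg}\big)^2}.\tag{3}$$
The function $\chi$ only changes the objective on windows where some group makes less than a fraction $w_0$ of the requests.

**Equity of attention.** Following Biega et al. (2018), request $t$ entitles the items to the exposures $q_t=\|b\|_1\mu_t/\|\mu_t\|_1$, taken uniform if $\mu_t=0$. The outcome is $(\langle\mu_t,e\rangle,e,q_t)$, and
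$$f=U-\beta\|v-q\|_1.\tag{4}$$

Objectives (2) and (3) are concave only in the coordinates that depend on the ranking. Sec. 4 reduces them to the concave case.

### 2.3 Audits

An *audit* is a probability distribution $\lambda=(\lambda_I)$ on windows $I\subseteq[T]$. The audited value of a sequence of outcomes is
$$F(z)=\sum_I\lambda_I\,f(z_I).$$
Define
$$\rho_\ell(t)=\sum_{I\ni t,\ \ell(I)=\ell}\frac{\lambda_I}{|I|},\qquad M(t)=\max_\ell\rho_\ell(t),\qquad \Gamma=\sum_tM(t).\tag{5}$$
Draw $I$ from $\lambda$ and then $t$ uniformly from $I$. The joint law of $(\ell(I),t)$ is $\rho$. Thus the *predictability* $\Gamma$ is the best possible probability of guessing $\ell(I)$ from $t$. It always satisfies $1/(1+\log_2T)\le\Gamma\le1$. Some examples:

- If all windows have the same length, then $\Gamma=1$.
- If all windows start at time 1, then $\Gamma\ge1/4$ whatever their lengths. Indeed, $t>|I|/2$ with probability at least $1/2$, and this leaves two possible scales.
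- A *calendar audit* picks one of $L$ distinct powers of two that divide $T$, cuts $[T]$ into periods of that length, and picks a period. Both choices are uniform, and $\Gamma=1/L$.
- If the length is uniform among $L$ powers of two not exceeding $T/2$, and the position is uniform, then $\Gamma\le2/L$.

## 3 Online ranking without stationarity

### 3.1 Online ranking

The system knows $f$ and $\lambda$, but not the window that will be drawn. At time $t$ it sees request $t$ and chooses $z_t\in Z_t$. Its regret is
$$R=\max_{y_t\in\operatorname{conv}Z_t}F(y)-F(z).\tag{6}$$
The comparator $y$ knows all requests in advance and may use a different randomized ranking at every step. Like the system, it fixes one sequence before the window is drawn.

### 3.2 The W-OFFR algorithm

**Assumptions on $f$.** We assume that $f$ is concave and continuously differentiable. After adding a constant, it takes values in $[0,\Delta]$. Its *curvature* is at most $C$, meaning that
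$$\big|\langle\nabla f(x+\gamma(x'-x))-\nabla f(x),\,y-y'\rangle\big|\le C\gamma\qquad\text{for all }x,x',y,y'\in K,\ \gamma\in[0,1].\tag{7}$$

**Frank–Wolfe on many windows.** Fix $x_0\in K$. For a start time $s$, let $x_{s,s}=x_0$, and for $t>s$ let $x_{s,t}$ be the average of $z_s,\dots,z_{t-1}$. A *Frank–Wolfe run started at $s$* chooses $z_t$ to maximize $\langle\nabla f(x_{s,t}),z\rangle$ over $Z_t$. This is the rule of OFFR, written in terms of outcomes.

W-OFFR (windowed OFFR) adds the gradients of one run per window. It has a depth $h\in\{0,1,\dots\}$ and a precision $p\in\{0,1,\dots,\infty\}$. Windows of scale less than $h$ are ignored. Every other window $I$ is trimmed to a suffix $I'$, so that many windows share one run. The suffix starts at the first time $s(I)\in I$ for which $s(I)-1$ is divisible by $2^{\max\{0,\ell(I)-p\}}$. Hence $|I\setminus I'|\le2^{-p}|I|$. Calendar periods are never trimmed.

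> **Alg. 1: W-OFFR at time $t$.**
> 1. Compute $\displaystyle g_t=\sum_{I:\ \ell(I)\ge h,\ t\in I'}\frac{\lambda_I}{|I|}\nabla f(x_{s(I),t})$.
> 2. Output a ranking whose outcome $z_t$ maximizes $\langle g_t,z\rangle$ over $Z_t$.
> 3. For every start $s$ still in use, set $x_{s,t+1}=x_{s,t}+(z_t-x_{s,t})/(t-s+1)$.

**Theorem 1 (Arbitrary traffic).** *For every audit and every sequence of requests, W-OFFR satisfies*
$$R\le\Delta\big(481(h+3)\Gamma+5\cdot2^{-h}+2^{-p}\big)+3C\,2^{-h/2}.\tag{8}$$
*In particular, $p=\lceil\log_2\frac1\Gamma\rceil$ and $h=2\lceil\log_2\frac{\Delta+C}{\Delta\Gamma}\rceil$ give*
$$R=O\Big(\Delta\,\Gamma\log\frac{2+C/\Delta}{\Gamma}\Big).$$

The algorithm is deterministic, so (8) also holds when requests react to earlier rankings. The comparator is then evaluated on the requests that actually occurred.

The proof is in App. A. Its idea is easiest to see for a calendar audit. Let $\phi_\ell$ be the comparator's mean value on periods of length $2^\ell$. By concavity, $\phi_\ell$ is nondecreasing in $\ell$. The runs of scale $\ell$ compete with $\phi_{\ell-h}$, and the differences $\phi_\ell-\phi_{\ell-h}$ sum to at most $h\Delta$. Their mean over $L$ scales is therefore at most $h\Delta/L$. For a general audit the relevant scales vary with time, and an embedding inequality replaces this telescoping sum.

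The same tools apply to a single run, judged on its own window against that window's hindsight optimum.

**Theorem 2 (A single run).** *Fix a sequence of requests. For a window $I$, let $\mathrm{OPT}(I)=\max_{y_t\in\operatorname{conv}Z_t}f(y_I)$, and let $\mathrm{FW}(I)$ be the value on $I$ of a Frank–Wolfe run started at $\min I$. For every audit and every $h$,*
$$\sum_I\lambda_I\big(\mathrm{OPT}(I)-\mathrm{FW}(I)\big)$$
*is at most the right side of (8) with $p=\infty$.*

For example, let $T$ be a power of two, and restart the run every $2^\ell$ requests. Call $\ell$ bad if the mean regret over these periods exceeds $\varepsilon$. Apply Theorem 2 to the calendar audit on the bad scales. It shows that there are only $O\big(\frac\Delta\varepsilon\log(2+\frac{\Delta+C}\varepsilon)\big)$ of them, however long the sequence is.

W-OFFR also keeps the fast rate of Frank–Wolfe on stationary traffic. For a single window this rate is known (Agrawal and Devanur, 2015).

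**Proposition 3.** *If the requests are i.i.d. and no window is ignored or trimmed, then $\mathbb E R\le\frac C2\sum_I\lambda_I\ln(e|I|)/|I|$.*

### 3.3 Minimax regret

Our main result shows that $\Gamma$ is the right measure for each individual audit.

**Theorem 4 (Minimax regret).** *There are absolute constants $c,c'>0$ such that the following holds for every audit.*

*(a) Let $f$ be concave with $\Lambda$-Lipschitz gradient, and let $K$ have diameter $D$, both in the Euclidean norm. A deterministic online algorithm achieves $R\le c'\Lambda D^2\,\Gamma$ on every sequence of requests.*

*(b) Suppose every window of the audit has length at least 16. Take one user, two items and one slot of weight 1, with outcomes $(\langle\mu_t,e\rangle,e)$ and*
$$f(U,v)=U-\tfrac12\big(|v_1-\tfrac12|-\tfrac1{128}\big)_+^2.\tag{9}$$
*Here $\Lambda=1$ and $D\le2$. Every randomized online algorithm has $\mathbb ER\ge c\,\Gamma$ on some fixed sequence of requests.*

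The proof is in App. B. The algorithm in (a) also adds one gradient per window, but evaluates it at the average outcome just before the window. Our lower bounds hold even for algorithms that may choose any point of $\operatorname{conv}Z_t$. They therefore measure the value of knowing the future, and owe nothing to the integrality of rankings.

## 4 Applications of W-OFFR

### 4.1 Practical implementations

Since curvature enters Theorem 1 only through a logarithm, we can run W-OFFR on a very close smooth approximation of the objective.

- **Two-sided fairness.** Replace $w_i$ by $w_i+\Gamma/n$ in (1). Up to this change, each run contributes the scores of OFFR.
- **Equity of attention.** Replace $|v_j-q_j|$ by $\sqrt{(v_j-q_j)^2+(\Gamma/m)^2}$.
- **Quality-weighted and balanced exposure.** Subtract the quadratic term given in App. C, which makes the objective concave.

**Corollary 5.** *For every audit and every sequence of requests, these implementations satisfy the upper bounds of Table 1.*

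| Objective | Regret of W-OFFR | Lower bound (Prop. 6) |
|---|---|---|
| Two-sided fairness (1) | $O(\Gamma\log(2n/\Gamma))$ | $\Omega(\Gamma^2)$ |
| Equity of attention (4) | $O(\Gamma\log(2m/\Gamma))$ | $\Omega(\min\{1,\Gamma\log m\})$ for calendars with successive scales |
| Objectives (2) and (3) | $O(\sqrt{\Gamma\log(2/\Gamma)})$ | none claimed |

*Table 1. In the first two upper bounds, the constants depend only on $b,\beta,\eta,\alpha_1,\alpha_2$. In the third they may also depend on $m$, the groups and $\chi$. No constant depends on $T$ or $\lambda$.*

**Proposition 6.** *In each case below, every randomized online algorithm has the stated regret on some fixed sequence of requests.*

*(a) For two-sided fairness with any parameters, and any audit whose windows have length at least 16, $\mathbb ER\ge c\,\Gamma^2$. The constant $c>0$ depends only on the parameters of the ranking problem.*

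*(b) For equity of attention with $k=1$, $b_1=1$ and $\beta=1/4$, and the calendar audit with lengths $W,2W,\dots,2^{L-1}W$ where $W\ge4$,*
$$\mathbb ER\ge\tfrac1{16}\min\{1,\lfloor\log_2m\rfloor/L\}.$$

The proofs are in App. C and D. Along any sequence of audits with windows of length at least 16, two-sided fairness thus admits vanishing regret **if and only if** $\Gamma\to0$. In case (b) with $m\ge L$, W-OFFR is optimal up to a constant. This also shows that the logarithm of the curvature cannot be removed from Theorem 1.

### 4.2 Computational complexity

At time $t$, the starts in use at scale $\ell$ lie in $(t-2^{\ell+1},t]$, so there are at most $2^{p+1}$ of them. With $p$ as in Theorem 1, the number of runs in use is $N=O(\Gamma^{-1}\log T)=O(\log^2T)$. For a calendar audit, $N\le L$. The total weight of each run in $g_t$ depends only on $\lambda$ and $t$, and we take it as given.

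With a bounded number of groups, a request costs $O(Nm)$ arithmetic operations and one top-$k$ sort. Storing sums in place of averages, the memory is $O(N(n+m))$.

## 5 Related work

Online allocation with a concave objective has vanishing regret under i.i.d. arrivals (Agrawal and Devanur, 2015; Usunier et al., 2022), also when preferences must be learned (Do et al., 2023). Balseiro et al. (2023) treat ergodic, periodic and corrupted inputs for budgeted allocation. Yang et al. (2026) allow independent arrivals with arbitrary time-varying distributions, given one sample from each.

Without such assumptions, optimal guarantees at a fixed horizon leave a gap to the hindsight optimum (Devanur and Jain, 2012; Banerjee et al., 2026). Mannor et al. (2009) prove a related impossibility for long-term constraints. The closest guarantee on arbitrary sequences is that of Neely (2010), whose comparator optimizes over short blocks with lookahead. Lemma 7 below is a Frank–Wolfe version of that comparison. We know of no earlier characterization of the evaluation schemes under which general concave objectives admit vanishing regret against a fully clairvoyant comparator.

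**Relationship to multi-scale prediction.** The fact that a bounded sequence is regular at most scales underlies selective prediction (Drucker, 2013; Qiao and Valiant, 2019; Liu and Qiao, 2025) and the local repetition lemma of Feige et al. (2017). Theorem 4(a) uses Drucker's forecast, and the value functions of App. A correspond to the concatenation-concave functions of Qiao and Valiant. In selective prediction, a forecaster chooses a window and predicts a statistic of a sequence that it does not influence. Here the distribution of windows is imposed, the algorithm generates the sequence, and each decision affects all windows that contain it.

Combining learners at many time scales is also the basis of recent algorithms for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024). Lemma 8 is a form of Carleson's embedding (Carleson, 1962; Coifman et al., 1985), and Lemma 10 adapts the stopping-time selection used in that literature.

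## 6 Conclusion and discussion

For smooth concave objectives, the worst-case value of knowing future traffic equals the predictability of the audit up to constants. A sum of Frank–Wolfe scores is within a logarithm of this limit. The upper bounds hold for any online allocation problem in which linear functions can be maximized over the available outcomes.

There are several limitations. Since $\Gamma\ge1/(1+\log_2T)$, worst-case convergence is slow. Theorem 4 shows that this is unavoidable, but our constants are large and we report no experiments. For objectives (1)–(3) we do not determine the exact rate. The guarantees hold on average over the audit, and some windows may be served poorly. Finally, traffic may react to the rankings, but we do not compare with the traffic that another policy would have induced.

## A Proofs of Theorems 1 and 2 and Proposition 3

### A.1 Preliminary remarks

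For integers $t\notin[T]$, we set $Z_t=\{x_0\}$ and $y_t=z_t=x_0$. By (5), each scale has probability at most $\Gamma$ under $\lambda$.

A *value function* assigns to each window $J$ a number $\Phi(J)\in[0,\Delta|J|]$, such that $\Phi(J\cup J')\ge\Phi(J)+\Phi(J')$ for adjacent disjoint windows. By concavity, $|J|f(y_J)$ is a value function for every sequence $y$ in $K$, and so is $|J|\,\mathrm{OPT}(J)$. For $\ell(I)\ge h$, define the *gain*
$$G(I)=\Phi(I)-\max_{\mathcal P}\sum_{B\in\mathcal P}\Phi(B)\ \ge0,\tag{10}$$
where $\mathcal P$ ranges over the partitions of $I$ into windows of length at most $2^{\ell(I)-h}$.

The *grid* with shift $\omega\in\mathbb Z$ consists of the *cells* $\omega+\{a2^\nu+1,\dots,(a+1)2^\nu\}$, for $a\in\mathbb Z$ and integers $\nu\ge0$. Two cells are nested or disjoint. Let $I^-$ be the $2^{\ell(I)}$ times just before $I$. We say that $I$ is *covered* if $I^-\cup I$ lies in a cell of length $2^{\ell(I)+3}$, and we call that cell $Q(I)$.

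Take $\omega$ uniform modulo a power of two that is at least $8T$. Since $|I^-\cup I|<3\cdot2^{\ell(I)}$, every window $I\subseteq[T]$ satisfies
$$\Pr(I\text{ is covered})\ge1-\tfrac38\ge\tfrac12.\tag{11}$$

### A.2 Proof of Theorem 1

Fix a comparator $y$ and let $\Phi(J)=|J|f(y_J)$.

**Step 1: one window.** Let $\ell(I)\ge h$ and $r=2^{\ell(I)-h}$. Let $\mathcal P$ attain the maximum in (10), and let $\mathcal P'$ be the partition it induces on $I'$. The blocks of $\mathcal P$ not contained in $I'$ have total length at most $|I\setminus I'|+r$. Therefore
$$|I|f(y_I)\le G(I)+\sum_{B\in\mathcal P'}|B|f(y_B)+\Delta(2^{-p}+2^{-h})|I|.$$
Since $f$ is concave and nonnegative, $|I|f(z_I)\ge|I'|f(z_{I'})$. Applying Lemma 7(b) on $I'$ gives
$$f(y_I)-f(z_I)\le\frac{G(I)}{|I|}+\Delta(2^{-p}+2^{-h})+3C2^{-h/2}+\frac1{|I|}\sum_{t\in I'}\langle\nabla f(x_{s(I),t}),y_t-z_t\rangle.$$

**Step 2: all windows.** Multiply by $\lambda_I$ and sum over windows of scale at least $h$. The last terms add up to $\sum_t\langle g_t,y_t-z_t\rangle$, which is nonpositive by the choice of $z_t$. By Lemma 9, the gains contribute at most $480(h+3)\Delta\Gamma+4\Delta2^{-h}$. The ignored windows have probability at most $h\Gamma$ and contribute at most $h\Delta\Gamma$. Adding these bounds gives (8). ∎

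### A.3 Proofs of Theorem 2 and Proposition 3

**Theorem 2.** Take $\Phi(J)=|J|\,\mathrm{OPT}(J)$. Given $I$ with $\ell(I)\ge h$, choose a maximizing partition in (10), and choose $y$ to be optimal on each of its blocks. For the run started at $\min I$, every inner product in Lemma 7(b) is nonpositive. Hence
$$\mathrm{OPT}(I)-\mathrm{FW}(I)\le G(I)/|I|+3C2^{-h/2}.$$
Sum over windows as in Step 2. ∎

**Proposition 3.** Let $\mathcal X$ be the convex set of means $\mathbb E\,Y(Z_1)$, over measurable maps with $Y(Z)\in\operatorname{conv}Z$. For any comparator, conditioning on $Z_t$ shows that $\mathbb Ey_t\in\mathcal X$. By Jensen's inequality, $\mathbb EF(y)\le\sup_{\mathcal X}f$.

Now fix $x=\mathbb E\,Y(Z_1)$ and put $y_t=Y(Z_t)$. The tangent function $\tilde f_t$ of Lemma 7 depends only on earlier requests. Thus $\mathbb E\tilde f_t(y_t)=\mathbb E\tilde f_t(x)\ge f(x)$, and Lemma 7(a) gives
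$$f(x)-\mathbb Ef(z_I)\le\frac{C\ln(e|I|)}{2|I|}+\frac1{|I|}\mathbb E\sum_{t\in I}\langle\nabla f(x_{s(I),t}),y_t-z_t\rangle.$$
The $\lambda$-average of the last term is nonpositive, as in Step 2. Take the supremum over $x$. ∎

### A.4 Technical lemmas

**Lemma 7.** *Let $J$ be a window of length $N$ starting at $s$, and let $y_t,z_t\in K$ be arbitrary. Put $\tilde f_t(x)=f(x_{s,t})+\langle\nabla f(x_{s,t}),x-x_{s,t}\rangle$.*

*(a) $Nf(z_J)\ge\sum_{t\in J}\tilde f_t(z_t)-\frac C2\ln(eN)$.*

*(b) For every partition $\mathcal P$ of $J$ into windows of length at most $r$,*
$$\sum_{B\in\mathcal P}|B|f(y_B)-Nf(z_J)\le\sum_{t\in J}\langle\nabla f(x_{s,t}),y_t-z_t\rangle+3C\sqrt{rN}.$$

*Proof.* Take $s=1$ and write $x_t=x_{1,t}$, so that $x_{t+1}=x_t+(z_t-x_t)/t$. Integrating (7) along this step and multiplying by $t$ gives
$$tf(x_{t+1})-(t-1)f(x_t)\ge\tilde f_t(z_t)-\frac C{2t}.$$
Summing over $t$ proves (a).

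Let $B\in\mathcal P$ start at $t_0$. For $t\in B$ with $t>t_0$, we have $x_t=x_{t_0}+\gamma(x'-x_{t_0})$, where $x'$ is the average of $z_{t_0},\dots,z_{t-1}$ and
$$\gamma=\frac{t-t_0}{t-1}\le\min\{1,r/t\}\le\sqrt{r/t}.$$
We use $\sum_{t\in B}(y_t-y_B)=0$, then $\tilde f_t\ge f$ and (7):
$$\begin{aligned}\sum_{t\in B}\tilde f_t(y_t)&=\sum_{t\in B}\tilde f_t(y_B)+\sum_{t\in B}\langle\nabla f(x_t)-\nabla f(x_{t_0}),y_t-y_B\rangle\\&\ge|B|f(y_B)-C\sum_{t\in B}\sqrt{r/t}.\end{aligned}$$
The errors sum over all blocks to at most $2C\sqrt{rN}$. Combining this with (a) and $\ln(eN)\le2\sqrt N$ proves (b). ∎

**Lemma 8.** *Fix a grid. Suppose numbers $\sigma_Q\ge0$ satisfy $\sum_{Q\subseteq Q'}\sigma_Q\le\kappa|Q'|$ for every cell $Q'$. Then*
$$\sum_{I\text{ covered}}\frac{\lambda_I}{|I|}\,\sigma_{Q(I)}\le240\,\kappa\,\Gamma.$$

*Proof.* Let $a_Q=\sum_{I:Q(I)=Q}\lambda_I/|I|$, and let $a_Q(t)$ be the same sum restricted to windows containing $t$. These windows have a common scale and length at least $|Q|/8$. Hence
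$$a_Q(t)\le\min\{a_Q,M(t)\},\qquad\sum_{t\in Q}a_Q(t)\ge a_Q|Q|/8.$$
Suppose $a_Q>0$, and let $\theta$ be the fraction of times in $Q$ with $a_Q(t)\ge a_Q/16$. Then $\theta+(1-\theta)/16\ge1/8$, so $\theta\ge1/15$.

Fix $u>0$. The maximal cells with $a_Q>u$ are disjoint, and $M>u/16$ on at least a fifteenth of each. Applying the hypothesis to these cells gives
$$\sum_{Q:\,a_Q>u}\sigma_Q\le15\,\kappa\;\#\{t:M(t)>u/16\}.$$
Integrating over $u>0$ yields $\sum_Qa_Q\sigma_Q\le240\kappa\Gamma$. ∎

**Lemma 9.** *For every value function,*
$$\sum_{I:\ \ell(I)\ge h}\lambda_I\frac{G(I)}{|I|}\le480(h+3)\Delta\Gamma+4\Delta2^{-h}.$$

*Proof.* Fix a grid. For a cell $Q$ of length at least $2^{h+3}$, let $\sigma_Q=\Phi(Q)-\sum_B\Phi(B)\ge0$, where $B$ ranges over its subcells of length $2^{-h-3}|Q|$. For shorter cells let $\sigma_Q=0$.

Within a cell $Q'$, let $\Phi_\nu$ be the sum of $\Phi$ over the subcells of length $2^\nu$. This sequence is nondecreasing and lies in $[0,\Delta|Q'|]$. Thus
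$$\sum_{Q\subseteq Q'}\sigma_Q=\sum_{\nu=h+3}^{\log_2|Q'|}(\Phi_\nu-\Phi_{\nu-h-3})\le(h+3)\Delta|Q'|.$$

Let $I$ be covered with $\ell(I)\ge h$, and consider the subcells $B$ of $Q=Q(I)$ of length $r=2^{\ell(I)-h}$. At most two of them meet $I$ without lying inside it. Superadditivity and $\Phi\ge0$ give $\Phi(Q)\ge\Phi(I)+\sum_{B\cap I=\emptyset}\Phi(B)$. Therefore
$$\sigma_Q\ge\Phi(I)-\sum_{B\subseteq I}\Phi(B)-2\Delta r\ge G(I)-2\Delta r.$$
By Lemma 8, covered windows contribute at most $240(h+3)\Delta\Gamma+2\Delta2^{-h}$. The gain is nonnegative and does not depend on the grid. Averaging over the shift and using (11) completes the proof. ∎

## B Proof of Theorem 4

### B.1 Upper bound

The algorithm maximizes $\langle g_t,z\rangle$ over $Z_t$, where $g_t=\sum_{I\ni t}\frac{\lambda_I}{|I|}\nabla f(z_{I^-})$. This uses only past outcomes. Bound $f(y_I)$ above by the tangent at $z_{I^-}$, and bound $f(z_I)$ below by smoothness at the same point:
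$$f(y_I)-f(z_I)\le\langle\nabla f(z_{I^-}),y_I-z_I\rangle+\tfrac\Lambda2\|z_I-z_{I^-}\|^2.$$
The $\lambda$-average of the first term is $\sum_t\langle g_t,y_t-z_t\rangle\le0$. It remains to show that
$$\sum_I\lambda_I\|z_I-z_{I^-}\|^2=O(D^2\Gamma).\tag{12}$$

Fix a grid. For a cell $B$ with halves $B^0$ and $B^1$, let $d_B=(z_{B^1}-z_{B^0})/2$. Let $H_B$ equal $-1$ on $B^0$, $+1$ on $B^1$ and $0$ elsewhere. Sums over $B$ below omit cells of length 1. On a cell $Q$, the orthogonal Haar expansion gives
$$z_t=z_Q+\sum_{B\subseteq Q}H_B(t)\,d_B,\qquad\sum_{B\subseteq Q}|B|\,\|d_B\|^2=\sum_{t\in Q}\|z_t-z_Q\|^2\le D^2|Q|.$$
Define $\sigma_Q=\sum_{B\subseteq Q}(|B|/|Q|)^{1/2}\,|B|\,\|d_B\|^2$. Since $\sum_{\nu\ge0}2^{-\nu/2}<3.5$, these numbers satisfy the hypothesis of Lemma 8 with $\kappa=4D^2$.

Let $J\subseteq Q$ be a window. The sum $\sum_{t\in J}H_B(t)$ is at most $|B|/2$ in absolute value. It vanishes unless $B$ meets $J$ without lying inside it, which happens for at most two cells of each length. Writing $\sum'$ for the sum over those cells, Cauchy–Schwarz gives
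$$|J|^2\|z_J-z_Q\|^2\le\tfrac14\Big(\sum\nolimits'|B|^{1/2}\Big)\Big(\sum\nolimits'|B|^{3/2}\|d_B\|^2\Big)\le2|Q|\,\sigma_Q.$$
If $I$ is covered and $Q=Q(I)$, then $I$ and $I^-$ both have length at least $|Q|/8$, and $|I|\le|Q|/4$. Hence
$$\|z_I-z_{I^-}\|^2\le512\,\sigma_Q/|Q|\le128\,\sigma_Q/|I|.$$
Lemma 8 and (11) now give (12). ∎

### B.2 Selecting the hard windows

We use the grid with shift 0. Every window $I$ of the audit contains a cell of length $2^{\ell(I)-1}\ge8$. Choose one and call it $Q_\circ(I)$, so that $|I|<4|Q_\circ(I)|$. From now on, let $a_Q=\sum_{I:Q_\circ(I)=Q}\lambda_I/|I|$.

The next lemma finds times $A_Q$ at which the system must decide, followed by times $S_Q$ at which it learns what it should have done.

**Lemma 10.** *There are a finite family $\mathcal Q$ of cells and pairwise disjoint sets $A_Q,S_Q\subseteq Q$, for $Q\in\mathcal Q$, such that:*

*(a) all of $A_Q$ precedes all of $S_Q$, and $|A_Q|\le|Q|/4\le|S_Q|$;*

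*(b) $\sum_{Q\in\mathcal Q}a_Q|A_Q|\ge2^{-21}\Gamma$;*

*(c) a window $J$ that meets $A_Q$ and has $|J|\le|Q|/8$ contains at most $|J|/64$ times of $\bigcup_{Q'}S_{Q'}$.*

*Proof.* Let $M'(t)=\max_{Q\ni t}a_Q$. Write $7Q$ for $Q$ together with the three cells of the same length on each side. Then $I\subseteq7Q_\circ(I)$, so $\rho_\ell(t)$ is at most a sum of seven numbers $a_Q$ with $t\in7Q$. If $M(t)>7u$, it follows that $t\in7Q$ for some maximal cell with $a_Q>u$. Thus $\#\{M>7u\}\le7\,\#\{M'>u\}$. Integrating over $u$ gives $\sum_tM'(t)\ge\Gamma/49$.

For $\nu\in\mathbb Z$, let $\Omega_\nu=\{t:M'(t)>2^{11\nu}\}$. It is partitioned by the maximal cells with $a_Q>2^{11\nu}$, which we call the cells of *level* $\nu$. The sum $\Sigma=\sum_\nu2^{11\nu}|\Omega_\nu|$ is finite and at least $2^{-11}\sum_tM'(t)$.

Select a cell $Q$ of level $\nu$ if $|Q\cap\Omega_{\nu+1}|\le2^{-10}|Q|$. A selected cell has $2^{11\nu}<a_Q\le2^{11(\nu+1)}$, so it is selected at one level only. Unselected cells contribute at most $\sum_\nu2^{11\nu+10}|\Omega_{\nu+1}|=\Sigma/2$ to $\Sigma$. The family $\mathcal Q$ of selected cells therefore satisfies
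$$\sum_{Q\in\mathcal Q}a_Q|Q|\ge\Sigma/2\ge2^{-18}\Gamma.\tag{13}$$
The sets $Q\setminus\Omega_{\nu+1}$, for selected $Q$ of level $\nu$, are pairwise disjoint.

Let $S_Q$ be the right half of $Q$ with $\Omega_{\nu+1}$ removed. Call a window $J\subseteq Q$ *dense* if $|J\cap\Omega_{\nu+1}|>|J|/64$. Let $A_Q$ consist of the times in the second and third eighths of $Q$ that lie in no dense window. Considering windows of length 1 shows that $A_Q$ avoids $\Omega_{\nu+1}$. Disjointness and (a) follow.

A minimal family of dense windows covering their union contains each time at most twice. That union thus has at most $2\cdot64\cdot2^{-10}|Q|=|Q|/8$ elements. Hence $|A_Q|\ge|Q|/8$, and (13) gives (b).

Finally, a window $J$ as in (c) lies in the left half of $Q$ and is not dense. The sets $S_{Q'}$ of lower level avoid $\Omega_\nu\supseteq Q$. Those of level $\nu$ avoid the left half of $Q$. Those of higher level lie in $\Omega_{\nu+1}$. This proves (c). ∎

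### B.3 Lower bound

We give the construction in a form that also covers two-sided fairness. There is one user, and $f(U,v)=\varphi(U)-P(v)$, where $\varphi$ is concave, $P$ is convex, and both have Lipschitz gradients. Put
$$\bar e=\frac{\|b\|_1}m\mathbf 1,\qquad\zeta=\mathbf 1_1-\mathbf 1_2,\qquad U_0=\frac{\|b\|_1}2,\qquad\bar P(x)=P(\bar e+x\zeta).$$
Assume that $\varphi'(U_0)>0$ and that, for some $\tau,c_0>0$:

- **(H1)** For $|x|\le\tau$, we have $\bar e+x\zeta\in\operatorname{conv}\mathcal E$ and $\|\nabla P(\bar e+x\zeta)\|_\infty\le\varphi'(U_0)/4$.
- **(H2)** If $s\ge\tau/16$ and $|x\pm s|\le\tau$, then $\bar P'(x+s)-\bar P'(x-s)\ge2c_0$.

Objective (9) satisfies both with $\tau=1/4$ and $c_0=1/128$.

**Step 1: the requests.** Draw independent uniform signs $\xi_Q$ for $Q\in\mathcal Q$. Let $x_t=\tau\xi_Q$ for $t\in S_Q$, and $x_t=0$ outside these sets. The *reference exposures* are $e^0_t=\bar e+x_t\zeta$. Let $\mathcal H_t$ be generated by the signs $\xi_Q$ with $\min S_Q\le t$. Define
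$$\rho(t)=\sum_{I\ni t}\frac{\lambda_I}{|I|},\qquad\pi_t=\sum_{I\ni t}\frac{\lambda_I}{|I|}\nabla P(e^0_I),\qquad u_t=\frac{\mathbb E[\pi_t\mid\mathcal H_t]}{\varphi'(U_0)\,\rho(t)},$$
with $u_t=0$ if $\rho(t)=0$. The preferences are
$$\mu_t=u_t+\Big(\frac12-\frac{\langle u_t,e^0_t\rangle}{\|b\|_1}\Big)\mathbf 1.$$
By (H1), $\|u_t\|_\infty\le1/4$, so $\mu_t\in[0,1]^m$. Both $e^0_t$ and $\mu_t$ are $\mathcal H_t$-measurable, and $\langle\mu_t,e^0_t\rangle=U_0$.

**Step 2: no online algorithm beats the reference.** View $F$ as a concave function of the exposures $e_1,\dots,e_T\in\operatorname{conv}\mathcal E$. Its gradient in $e_t$ at the reference is $\varphi'(U_0)\rho(t)\mu_t-\pi_t$. Differences of exposure vectors are orthogonal to $\mathbf 1$, so on such differences this gradient acts as
$$\gamma_t=\mathbb E[\pi_t\mid\mathcal H_t]-\pi_t.$$
The choice $e_t$ of an online algorithm depends only on $\mathcal H_t$ and on its own independent randomness. Hence $\mathbb E\langle\gamma_t,e_t-e^0_t\rangle=0$, and concavity gives
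$$\mathbb EF(e)\le\mathbb EF(e^0).\tag{14}$$

**Step 3: a clairvoyant improvement.** Fix $\delta\in(0,\tau]$. Let $d_t=-\delta\xi_Q$ for $t\in A_Q$, and $d_t=0$ outside these sets. The comparator $e^0_t+d_t\zeta$ is feasible by (H1), since $x$ and $d$ have disjoint supports.

For $t\in A_Q$, the sign $\xi_Q$ is independent of $\mathcal H_t$ by Lemma 10(a). Therefore
$$\mathbb E\langle\gamma_t,d_t\zeta\rangle=\delta\sum_{I\ni t}\frac{\lambda_I}{|I|}\,\mathbb E\big[\xi_Q\bar P'(x_I)\big].$$
Write $x_I=X+s\xi_Q$, where $X$ is independent of $\xi_Q$ and $s=\tau|S_Q\cap I|/|I|$. Each expectation on the right is nonnegative because $\bar P'$ is nondecreasing. If $Q_\circ(I)=Q$, then $t\in I$ and $s\ge\tau/16$, so the expectation is at least $c_0$ by (H2). With $c_1=2^{-21}c_0$, Lemma 10(b) gives
$$\sum_t\mathbb E\langle\gamma_t,d_t\zeta\rangle\ge\delta c_0\sum_{Q\in\mathcal Q}a_Q|A_Q|\ge c_1\delta\Gamma.$$
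Let $\mathrm{Rem}$ be the expected amount by which $F(e^0+d\zeta)$ falls below its first-order expansion at $e^0$. By (14),
$$\mathbb ER\ge c_1\delta\Gamma-\mathrm{Rem}.\tag{15}$$

**Step 4: the remainder for objective (9).** Let $\delta\le1/256$. Call $I$ *busy* if more than $|I|/64$ of its times lie in $\bigcup_QS_Q$. If $I$ is not busy, then $|x_I|\le1/256$. Both $x_I$ and $x_I+d_I$ then lie in $[-1/128,1/128]$, where $\bar P$ vanishes. Since $\varphi$ is linear, such a window has no remainder.

A busy window has remainder at most $d_I^2/2$. Independence of the signs gives $\mathbb Ed_I^2=\delta^2\sum_Q(|A_Q\cap I|/|I|)^2$. By Lemma 10(c), a busy window that meets $A_Q$ has $2^{\ell(I)}\ge|Q|/8$. Using $|A_Q|\le|Q|/4$,
$$\sum_{I\text{ busy}}\lambda_I\Big(\frac{|A_Q\cap I|}{|I|}\Big)^2\le\sum_{t\in A_Q}\ \sum_{\ell:\,2^\ell\ge|Q|/8}\rho_\ell(t)\frac{|Q|}{4\cdot2^\ell}\le4\sum_{t\in A_Q}M(t).$$
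The sets $A_Q$ are disjoint, so $\mathrm{Rem}\le2\delta^2\Gamma$. Taking $\delta=c_1/4$ in (15) gives $\mathbb ER\ge c_1^2\Gamma/8$. This is an average over the signs, so some fixed sequence of requests attains it. ∎

## C Proof of Corollary 5

We use two facts. Changing $f$ uniformly by at most $\varepsilon$ changes the regret by at most $2\varepsilon$. Also, (7) holds with $C=\Lambda D^2$ if the Hessian has operator norm at most $\Lambda$ on $K$ and $K$ has Euclidean diameter $D$.

**Two-sided fairness.** Let $K$ consist of the triples with $w$ in the simplex, $0\le U_i\le\|b\|_1w_i$ and $v\in\operatorname{conv}\mathcal E$. Its diameter is bounded in terms of $b$ alone. With $u=U_i/w_i$, the derivative of the $i$-th user term in $w_i$ is $\psi_{\alpha_1}(u)-u\psi'_{\alpha_1}(u)$, which is bounded for $u\in[0,\|b\|_1]$. Replacing each $w_i$ by $w_i+\varepsilon$ thus changes $f$ by $O(n\varepsilon)$.

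The new objective is concave, and its Hessian is block diagonal with blocks of norm $O(1/\varepsilon)$. For $\varepsilon=\Gamma/n$, Theorem 1 applies with $\Delta=O(1)$ and $C=O(n/\Gamma)$.

**Equity of attention.** Smoothing changes $f$ by at most $\beta\Gamma$ and preserves concavity. The Hessian has norm $O(m/\Gamma)$, and $K$ has diameter $O(1)$. Apply Theorem 1 with $\Delta=O(1)$ and $C=O(m/\Gamma)$.

**Quality-weighted and balanced exposure.** Write the outcome as $(x,\theta)$, where $\theta$ does not depend on the ranking. It is $\mu_t$ for (2) and the vector of group indicators for (3). In both cases $f$ is smooth and concave in $x$. Let $\Lambda$ bound the norm of its Hessian on $K$, and for $\varepsilon\in(0,1]$ put
$$f_\varepsilon(x,\theta)=f(x,\theta)-\frac\varepsilon2\|x\|^2-\frac12\Big(\Lambda+\frac{\Lambda^2}\varepsilon\Big)\|\theta\|^2.$$
Its second derivative in a direction $(x',\theta')$ is at most
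$$2\Lambda\|x'\|\|\theta'\|-\varepsilon\|x'\|^2-\frac{\Lambda^2}\varepsilon\|\theta'\|^2\le0.$$
So $f_\varepsilon$ is concave, and we may take $\Delta=C=O(1/\varepsilon)$. The added term in $\theta$ cancels in the regret, and the added term in $x$ changes it by $O(\varepsilon)$. Theorem 1 gives $R=O(\varepsilon+\varepsilon^{-1}\Gamma\ln(2/\Gamma))$. Take $\varepsilon=\sqrt{\Gamma\ln(2/\Gamma)}$. ∎

## D Proof of Proposition 6

**Two-sided fairness.** Let all requests come from one user. Then (1) has the form used in App. B.3, with $\varphi=\psi_{\alpha_1}$ and $P(v)=-\frac\beta m\sum_j\psi_{\alpha_2}(v_j)$. By symmetry, $\nabla P(\bar e)$ is a multiple of $\mathbf 1$. Subtracting this linear term changes $f$ only by a constant on $\operatorname{conv}\mathcal E$, so we may assume $\nabla P(\bar e)=0$.

The point $\bar e$ is the uniform mixture of all rankings. Since $k<m$, two rankings have exposure vectors differing by $b_1\zeta$. Moving a little weight between them shows that $\bar e+x\zeta\in\operatorname{conv}\mathcal E$ for small $|x|$. Thus (H1) holds for small $\tau$. Condition (H2) holds because $\bar P''$ is positive and continuous.

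In Step 3, the average utility and $x_I$ each move by at most $\delta$. Hence $\mathrm{Rem}\le c_2\delta^2$ for a constant $c_2$, which we take to be at least $c_1/\tau$. Choosing $\delta=c_1\Gamma/(2c_2)$ in (15) gives $\mathbb ER\ge c_1^2\Gamma^2/(4c_2)$. ∎

**Equity of attention.** Form $\lfloor m/2\rfloor$ disjoint pairs of items. Cut time into rounds of $W$ requests, and assign the pairs to the rounds cyclically. In each round, independently choose one item of the pair uniformly as the *favourite*. In the four quarters of the round, the preferences for the favourite and its partner are
$$(1,1),\qquad(1,\tfrac13),\qquad(1,\tfrac13),\qquad(1,0).$$
All other items have preference 0. The favourite is entitled to $3/4$ of the round's exposure and its partner to $1/4$.

A clairvoyant system shows the partner in the first quarter and the favourite afterwards. It obtains $f=1$ on every audited window, and no system obtains more.

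Let $I$ be an audited window with at most $\lfloor m/2\rfloor$ rounds, so that their pairs are distinct. Let $S$ be the set of their favourites. Both $v$ and $q$ are probability vectors, so $\|v-q\|_1\ge2(\sum_{j\in S}v_j-\frac34)$. If $j_t$ is the item shown at time $t$, then
$$f(z_I)\le\frac38+\frac1{|I|}\sum_{t\in I}\Big(\mu_{t,j_t}-\tfrac12\,\mathbb 1\{j_t\in S\}\Big).$$
During the first quarter of a round, the favourite is independent of everything the algorithm has seen. Each summand there has expectation at most $3/4$. In the other quarters, each summand is at most $1/2$. Hence
$$\mathbb Ef(z_I)\le\frac38+\frac14\cdot\frac34+\frac34\cdot\frac12=\frac{15}{16}.$$
The bound on $f(z_I)$ is linear in the choices, so this also holds for fractional ones. Such windows account for $\min\{L,\lfloor\log_2m\rfloor\}$ of the $L$ audited lengths. This gives the stated regret on average over the favourites, and hence for some fixed sequence. ∎
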